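# Optimal Sensitivity and Sharpness of Selective Attention Modules

Claude

*Autonomous unpublished manuscript*

## Abstract

The modular norm of Large et al. turns derivative bounds on individual modules into smoothness guarantees for a network. Their attention module has sensitivity 1 and sharpness 3 at every context length $\ell$, but it cannot concentrate on a token. We determine how small these constants can be for a module that can. Call a module *selective* if its output is always close to the convex hull of the values whose scores are near the best. We work with inputs of RMS norm at most one, a fixed small margin and tolerance, and large $\ell$. For values of dimension $d$, we prove that the smallest worst-case $r$th derivative of a selective module, in the $\infty\mathrm{RMS}$ norm, is

$$\Theta_r\Big(\sqrt{\min(d,\log \ell)}\;\log^{r-1}\ell\Big).$$

The lower bound makes no assumption about architecture, and one explicit module attains it for every $r$. When $d\ge\log\ell$, the optimal sensitivity is therefore of order $\log^{1/2}\ell$ and the optimal sharpness of order $\log^{3/2}\ell$. For selective modules that are linear in the values, including softmax attention, the optimal order is instead $\log^r\ell$. We also attain sensitivity $O(\log^{1/2}\ell)$ with a residual stack of $O(\log\ell)$ ordinary attention layers.

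## 1 Introduction

Large et al. [1] build neural networks from modules whose first and second derivatives, called *sensitivity* and *sharpness*, are meant to stay bounded as the network grows. Their Proposition 7 achieves this for attention. If every query, key and value has RMS norm at most one, then softmax attention with $1/d_Q$ scaling has sensitivity 1 and sharpness 3, however many tokens it reads.

In that module every logit lies in $[-1,1]$, so no token among $\ell$ receives weight above $e^2/\ell$. The usual repair multiplies the logits by a factor of order $\log\ell$. This raises the sensitivity to order $\log\ell$ and the sharpness to order $\log^2\ell$. The modular framework allows any function to serve as a module, so it is natural to ask how much of this growth a better design could avoid.

We answer this question up to constant factors, for worst-case inputs and long contexts. Among selective modules with $d\ge\log\ell$, a factor of $\sqrt{\log\ell}$ can be removed from every derivative, and no more. The saving requires the module to be nonlinear in the values. Even if we ask only for retrieval of a clear winner with bounded outputs, the sharpness must grow like $\log\ell$.

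The lower bounds rest on a dimension-free inequality. After its coordinates are clipped at random heights, a bounded function with a small $r$th derivative has an average with a much smaller first derivative. Clipping preserves enough selectivity for a first-derivative lower bound to apply to this average. As a result, each further derivative costs another factor of $\log\ell$.

### 1.1 Related work

**Certification.** Kim et al. [2] show that dot-product attention is not globally Lipschitz. Newhouse et al. [3] train transformers with enforced Lipschitz bounds in the $\infty\mathrm{RMS}$ norm. Emadi [4] computes the exact $\infty\to1$ norm of the softmax Jacobian and applies it in the same geometry. The dispersion of attention under bounded logits [5] and its repair by logarithmic scaling [6] are known. These works study given mechanisms, whereas we optimize over all mechanisms.

**Smoothing.** The closest result is that of Epasto et al. [7]. They consider maps from $\ell$ scores to probability vectors that lose at most $\delta$ in expected score, and prove that the $\infty\to1$ Lipschitz constant is at least $\log_2\ell/(4\delta)$. Up to the choice of definition, this is our case $r=1$ for modules linear in the values, and we do not claim that case. Samakhoana and Grimmer [8] give related bounds for convex smoothings of the maximum.

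The rate $\log^{r-1}\ell$ for scalar bump functions in the max norm is due to Bentkus [9]. Our retrieval bound is a relative of his result and of the obstructions to smoothness on $c_0$ found by Wells [10] and Hájek [11], whose staircase arguments suggested our clipping. Our main contribution is to show that this factor *multiplies* the cost of vector-valued selection, and that the product is attained.

**Selection.** The Steiner point chooses a point of a convex body in $\mathbb R^d$ with Lipschitz constant of the optimal order $\sqrt d$ [12]. Our first-order rate is a finite-context form of this fact, and we prove its lower bound with the cube argument of Enflo [13]. Our optimal module adapts Sellke's functional Steiner point [14], using the Gaussian integration by parts familiar from perturbed optimizers [15, 16]. Our residual layers are gradient steps on a log-partition function. Furuya et al. [17] use attention layers of gradient-descent type to obtain maps that are 1-Lipschitz in the query. We use such layers to reduce sensitivity to the keys.

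## 2 Attention in Normed Spaces

### 2.1 What should an attention module do?

For vectors in $\mathbb R^n$, write $\langle x,y\rangle=x^\top y/n$, and let $\|x\|$ be the corresponding RMS norm. For a list of vectors, let $\|v\|_{\infty\mathrm{RMS}}=\max_j\|v_j\|$.

An input consists of a query $q\in\mathbb R^{d_Q}$, keys $k_1,\dots,k_\ell\in\mathbb R^{d_Q}$ and values $v_1,\dots,v_\ell\in\mathbb R^d$, where $\ell\ge3$. Following [1], we measure input perturbations by

$$\|\Delta q\|+\|\Delta k\|_{\infty\mathrm{RMS}}+\|\Delta v\|_{\infty\mathrm{RMS}},$$

and we work on the set $\mathcal B$ where $q$ and all $k_j,v_j$ have norm at most one.

An *attention module* is any function $F$ from a neighborhood of $\mathcal B$ to $\mathbb R^d$. It may be a whole network of any width and depth. If $F$ is $C^r$, define

$$M_r(F)=\sup_{\mathcal B}\|\nabla^rF\|,$$

where $\nabla^rF$ carries its operator norm as an $r$-linear map. In the language of [1], $M_1$ is the least sensitivity for which $F$ is well-normed on $\mathcal B$, and $M_2$ is its least sharpness constant $\gamma$.

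Treating one query loses nothing. Our constructions can be run separately for each query, and taking a maximum over output rows preserves their bounds. Our lower bounds apply to the last row, which sees every token even under a causal mask.

Fix a margin $\delta\in(0,\frac15]$ and a tolerance $\varepsilon\in(0,\frac14]$. Define the scores and the set of leading tokens by

$$s_j=\langle q,k_j\rangle,\qquad \mathrm{Top}=\{j: s_j>\max_i s_i-\delta\}.$$

**Definition 1 (Selection and retrieval).** An attention module $F$ is:

- (a) *selective* if, throughout $\mathcal B$, its output is within distance $\varepsilon$ of $\operatorname{conv}\{v_j:j\in\mathrm{Top}\}$;
- (b) *retrieving* if $\|F\|\le2$ on $\mathcal B$, and $\|F-v_j\|\le\varepsilon$ at every input in $\mathcal B$ with $\mathrm{Top}=\{j\}$;
- (c) *value-linear* if $v\mapsto F(q,k,v)$ is linear for each $q,k$.

A selective module may combine the leading values however it likes. A retrieving module need only be right when there is a clear winner, so selection implies retrieval. Every mechanism that sums the values with weights computed from queries and keys alone is value-linear.

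### 2.2 Preview of the optimal rates

From now on, the positive constants $c,C,\ell_0$ depend only on $r$ and $\varepsilon$, and may change from line to line.

**Proposition 1 (Optimal derivative bounds).** *Let $r\ge1$, $\ell\ge\ell_0$ and $d,d_Q\ge1$. For each class in Table 1, with the factor $A$ listed there,*

$$c\,\frac{A\log^{r-1}\ell}{\delta^r}\;\le\;\inf_F M_r(F)\;\le\;C\,\frac{A\log^{r-1}\ell}{\delta^r},$$

*where $F$ ranges over the $C^r$ modules in the class. In each class, a single $C^\infty$ module satisfies the upper bound for all $r$.*

| Class | Factor $A$ | Sensitivity | Sharpness |
|---|---|---|---|
| selective and value-linear | $\log\ell$ | $\log\ell$ | $\log^2\ell$ |
| selective | $\sqrt{\min(d,\log\ell)}$ | $\log^{1/2}\ell$ | $\log^{3/2}\ell$ |
| retrieving | $1$ | $1$ | $\log\ell$ |

**Table 1: Optimal rates.** The last two columns give orders of growth for fixed $\delta,\varepsilon$ and $d\ge\log\ell$.

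Proposition 1 combines the constructions in Propositions 3 and 5 with the lower bounds in Proposition 7.

### 2.3 A consequence for normed optimization

These rates also constrain the norm on the weights. Suppose the keys come from a learned positional embedding, $k_j=\sqrt{d_Q}\,E_{\cdot j}$. The embedding norm of [1], $\max_j\|E_{\cdot j}\|_2$, then equals $\|k\|_{\infty\mathrm{RMS}}$. The modular norm multiplies it by a scalar $\kappa$, so a normalized update moves the embedding by the learning rate divided by $\kappa$.

**Proposition 2 (The embedding step must shrink).** *Call $\kappa$ admissible for $F$ if, throughout $\mathcal B$, the first and second derivatives of $F$ with respect to $E$ have norm at most one when perturbations are measured by $\kappa\max_j\|\Delta E_{\cdot j}\|_2$. For $\ell\ge\ell_0$, the infimum of admissible $\kappa$ over the $C^2$ modules in each class of Table 1 is $\Theta_\varepsilon(\sqrt{A\log\ell}/\delta)$.*

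Admissibility means that the module is well-normed in these weights and has weight sharpness $\alpha\le1$. For fixed $\delta,\varepsilon$ and $d\ge\log\ell$, the largest step compatible with it is of order $\log^{-3/4}\ell$ for selective modules. For value-linear selective modules it is of order $\log^{-1}\ell$.

## 3 Constructing Optimal Modules

### 3.1 Steiner attention

Our first module adds noise to the scores in such a way that tokens with similar values receive similar noise. Let $g$ be a standard Gaussian vector for the RMS inner product on $\mathbb R^d$, so that $\langle g,u\rangle\sim N(0,\|u\|^2)$.

**Definition 2 (Steiner attention).** Put $A=\sqrt{\min(d,\log\ell)}$, $\eta=\varepsilon\delta/(32A)$ and $\beta=2\log(4\ell/\varepsilon)/\delta$. Define

$$\mathsf{Steiner}(q,k,v)=\mathbb E_g\sum_j\operatorname{softmax}(\beta z)_j\,v_j,\qquad z_j=s_j+\eta\langle g,v_j\rangle.$$

**Proposition 3 (Steiner attention attains every order).** *The module $\mathsf{Steiner}$ is selective, and $M_r(\mathsf{Steiner})\le CA\log^{r-1}\ell/\delta^r$ for every $r\ge1$.*

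Differentiating a softmax $r$ times costs $\beta^r$. Integration by parts in $g$ replaces one factor of $\beta$ by $1/\eta$, which accounts for the saving.

### 3.2 Residual attention

Sensitivity of order $\sqrt{\log\ell}$ can also be reached without an expectation. We run attention repeatedly, each time penalizing values that resemble what has already been read.

**Definition 3 (Residual attention).** For an integer depth $T\ge1$, put $\Lambda=\log(2\ell/\varepsilon)$ and $\beta=(\Lambda+2T-2)/\delta$. Starting from $\theta_0=0$, let

$$p^t=\operatorname{softmax}\big((\beta s_j-\langle\theta_t,v_j\rangle)_j\big),\qquad\theta_{t+1}=\theta_t+\sum_jp^t_jv_j.$$

The output is $\mathsf{ResAttn}_T=\theta_T/T$.

Up to scale factors, each step is dot-product attention with query $(q,\theta_t)$ and keys $(k_j,v_j)$. The total cost is $O(\ell d_Q+T\ell d)$ operations per query.

**Proposition 4 (Depth reduces sensitivity).** *For every $T\ge1$, the module $\mathsf{ResAttn}_T$ is selective, and*

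$$M_1(\mathsf{ResAttn}_T)\le\frac{\Lambda+2T-2}{\delta\sqrt T}.$$

*For $T=\lceil\Lambda/2\rceil$, this is at most $\sqrt{8\Lambda}/\delta$.*

At $T=1$ we recover softmax attention and its bound $\Lambda/\delta$. At greater depth, the feedback makes the effects of a score perturbation accumulate as a root sum of squares, while the output is divided by $T$.

### 3.3 Two value-linear modules

Write $\Phi_\beta(z)=\beta^{-1}\log\sum_je^{\beta z_j}$, and let $s_{-j}$ denote $s$ with its $j$th entry removed. Fix a $C^\infty$ function $\varphi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[\frac12,\infty)$.

**Proposition 5 (The remaining upper bounds).** *For every $r\ge1$:*

- *(i) Softmax attention with inverse temperature $\beta=\log(2\ell/\varepsilon)/\delta$ is selective and has $M_r\le C\log^r\ell/\delta^r$.*
- *(ii) With $\beta=2\log\ell/\delta$, the module $\sum_j\varphi\big((s_j-\Phi_\beta(s_{-j}))/\delta\big)v_j$ is retrieving and has $M_r\le C\log^{r-1}\ell/\delta^r$.*

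## 4 Bounding Every Module from Below

We now state the inequality behind the lower bounds. The symbol $\wedge$ denotes the coordinatewise minimum.

**Proposition 6 (Random clipping).** *Let $f$ be a $C^r$ map from $[-5,5]^n$, with the max norm, to a finite-dimensional normed space. Write $M_0(f)=\sup\|f\|$ and $M_r(f)=\sup\|\nabla^rf\|$. Let $\xi_1,\dots,\xi_n$ be independent exponential variables of rate $\lambda\ge1$, and put $\bar f(x)=\mathbb Ef(x\wedge\xi)$. Then, on $[1,5]^n$,*

$$\operatorname{Lip}(\bar f)\le C_r\left(\frac{M_r(f)}{\lambda^{r-1}}+e^{-\lambda}M_0(f)\right),$$

*where $C_r$ depends only on $r$.*

We apply this with $\lambda=(\log\ell)/20$, so each coordinate escapes clipping with probability at least $\ell^{-1/4}$. If each token is repeated about $\sqrt\ell$ times, some copy of the best token is very likely to keep its score. The average $\bar f$ must then still track the best token, which forces its Lipschitz constant to be large.

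**Proposition 7 (Lower bounds for all architectures).** *Let $r\ge1$ and $\ell\ge\ell_0$. Every $C^r$ module in a class of Table 1 has $M_r\ge cA\log^{r-1}\ell/\delta^r$. This holds even when only the keys are perturbed.*

All proofs are in the Appendix.

## 5 Discussion: Limitations and Future Work

The length-independent sharpness of [1, Proposition 7] cannot be extended to retrieving modules with a fixed margin. For selective modules, softmax can be improved by exactly the order shown in Table 1. Three qualifications apply.

**Worst-case inputs.** Our bounds are suprema over $\mathcal B$ in the $\infty\mathrm{RMS}$ norm. They limit which uniform guarantees can be proved. They do not describe the curvature along a particular training run.

**Constants.** The threshold $\ell_0$ in our lower bounds is very large, and we have not optimized the dependence on $r$ or $\varepsilon$. The bound $\sqrt{8\Lambda}/\delta$ improves on $\Lambda/\delta$ once $\Lambda>8$, but the gain is modest at current context lengths. We report no experiments.

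**Computation.** One attention call gives an unbiased estimate of $\mathsf{Steiner}$, but Proposition 3 concerns the exact expectation. For $\mathsf{ResAttn}_T$ we bound only the sensitivity. We do not know whether a deterministic module using polylogarithmically many attention calls can attain the optimal sharpness.

## Appendix: Proofs

The upper bounds share three elementary facts.

**(F1)** Suppose a probability vector $p$ has mass at most $\varepsilon/2$ outside $\mathrm{Top}$. Then $\sum_jp_jv_j$ is within $\varepsilon$ of $\operatorname{conv}\{v_j:j\in\mathrm{Top}\}$. To see this, move that mass to a leading token and use $\|v_i-v_j\|\le2$.

**(F2)** For $b\ge1$,

$$|\nabla^b\Phi_\beta(z)[h^1,\dots,h^b]|\le C_b\,\beta^{b-1}\prod_i\|h^i\|_\infty.$$

Indeed, the derivative is $\beta^{b-1}$ times the joint cumulant of $h^1_J,\dots,h^b_J$ for $J\sim\operatorname{softmax}(\beta z)$. This cumulant is a fixed linear combination of products of moments, each containing every $h^i_J$ exactly once.

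**(F3)** Suppose $F(q,k,v)=H(s,v)$, and measure perturbations of $(s,v)$ by $\|\Delta s\|_\infty+\|\Delta v\|_{\infty\mathrm{RMS}}$. On $\mathcal B$, the map $(q,k,v)\mapsto(s,v)$ has first and second derivatives of norm at most one, and its higher derivatives vanish. The chain rule gives

$$M_r(F)\le C\max_{1\le b\le r}\sup\|\nabla^bH\|.$$

Our target bounds increase with the order, so it suffices to prove them for $H$.

### Proposition 3: Steiner attention attains every order

For vectors $u_1,\dots,u_\ell$ of norm at most one, let $W=\max_j|\langle g,u_j\rangle|$. The bound $W\le\|g\|$ and the Gaussian maximal inequality give

$$\mathbb EW\le\min\big(\sqrt d,\sqrt{2\log(2\ell)}\big)\le2A.$$

Since $W$ is 1-Lipschitz in $g$ and $A\ge1$, Gaussian concentration also gives $\|W\|_{L^{2r}}\le CA$.

*Selection.* Take $u_j=v_j$. By Markov's inequality, $\eta W\le\delta/4$ except with probability at most $\varepsilon/4$. On this event, every $j\notin\mathrm{Top}$ has $z_j\le z_{j^*}-\delta/2$, where $j^*$ maximizes $s$. The softmax mass outside $\mathrm{Top}$ is then at most $\ell e^{-\beta\delta/2}=\varepsilon/4$. The expected mass outside $\mathrm{Top}$ is thus at most $\varepsilon/2$, and (F1) applies.

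*Derivatives.* The gradient of $\Phi_\beta(z)$ in $g$, for the RMS inner product, is $\eta\sum_j\operatorname{softmax}(\beta z)_jv_j$. Gaussian integration by parts therefore gives

$$H(s,v)=\eta^{-1}\,\mathbb E\big[g\,\Phi_\beta(z)\big].$$

For fixed $g$, the vector $z$ is linear in the pair $(s,v)$. A perturbation of norm at most one changes it by $\Delta z$ with

$$\|\Delta z\|_\infty\le1+\eta\max_j|\langle g,\Delta v_j\rangle|.$$

The right side has $L^{2r}$ norm at most $1+C\eta A\le C$.

Take $r$ such perturbations and a unit vector $u$. We may differentiate under the expectation, since all derivatives grow at most polynomially in $g$. By (F2) and Hölder's inequality, the component of the resulting derivative along $u$ has absolute value at most

$$\frac{C\beta^{r-1}}{\eta}\,\|\langle g,u\rangle\|_{L^2}\prod_{i=1}^r\big\|\,\|\Delta z^i\|_\infty\big\|_{L^{2r}}\le\frac{C\beta^{r-1}}\eta.$$

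Substituting $\beta$ and $\eta$ and applying (F3) proves the result. ∎

### Proposition 4: Depth reduces sensitivity

*Selection.* For $t<T$ we have $\|\theta_t\|\le T-1$. The logit of a token outside $\mathrm{Top}$ therefore trails that of a highest-scoring token by at least $\beta\delta-2(T-1)=\Lambda$. So each $p^t$ has mass at most $\ell e^{-\Lambda}=\varepsilon/2$ outside $\mathrm{Top}$. Apply (F1) to the average of the $p^t$.

*Sensitivity.* Fix an input perturbation, and let $\Delta$ denote the derivative along it. Put

$$a=\|\Delta v\|_{\infty\mathrm{RMS}},\qquad B=\beta\|\Delta s\|_\infty+(T-1)a.$$

At step $t$, draw $J\sim p^t$ and define the scalar random variables

$$X=\beta\Delta s_J-\langle\theta_t,\Delta v_J\rangle,\qquad Y=\langle\Delta\theta_t,v_J\rangle.$$

Then $|X|\le B$. Differentiating the recursion gives

$$\Delta\theta_{t+1}=\Delta\theta_t+\operatorname{Cov}(v_J,X-Y)+\mathbb E\Delta v_J.$$

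Every unit vector $u$ has $\operatorname{Var}\langle u,v_J\rangle\le1$. By Cauchy–Schwarz, $\|\operatorname{Cov}(v_J,X-Y)\|^2\le\operatorname{Var}(X-Y)$. Hence

$$\begin{aligned}\|\Delta\theta_t+\operatorname{Cov}(v_J,X-Y)\|^2&\le\|\Delta\theta_t\|^2+2\operatorname{Cov}(Y,X-Y)+\operatorname{Var}(X-Y)\\&=\|\Delta\theta_t\|^2+\operatorname{Var}X-\operatorname{Var}Y\\&\le\|\Delta\theta_t\|^2+B^2.\end{aligned}$$

It follows that $\|\Delta\theta_{t+1}\|\le(\|\Delta\theta_t\|^2+B^2)^{1/2}+a$. The triangle inequality in the plane gives

$$\big((B\sqrt t+ta)^2+B^2\big)^{1/2}\le B\sqrt{t+1}+ta,$$

so $\|\Delta\theta_t\|\le B\sqrt t+ta$ by induction. Therefore

$$\frac{\|\Delta\theta_T\|}T\le\frac{\beta\|\Delta s\|_\infty+(T-1+\sqrt T)\,a}{\sqrt T}.$$

Now $T-1+\sqrt T\le2T\le\beta$ and $\|\Delta s\|_\infty\le\|\Delta q\|+\|\Delta k\|_{\infty\mathrm{RMS}}$. Thus $M_1\le\beta/\sqrt T$. For $T=\lceil\Lambda/2\rceil$, use $2T-2\le\Lambda$ and $T\ge\Lambda/2$. ∎

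### Proposition 5: The remaining upper bounds

(i) The mass outside $\mathrm{Top}$ is at most $\ell e^{-\beta\delta}=\varepsilon/2$, so (F1) gives selection. For a unit vector $u$,

$$\langle u,H(s,v)\rangle=\nabla\Phi_\beta(s)\big[(\langle u,v_j\rangle)_j\big].$$

This is linear in $v$, so (F2) bounds its $r$th derivative by $C(\beta^r+\beta^{r-1})$. Apply (F3).

(ii) We have

$$\max_{i\ne j}s_i\le\Phi_\beta(s_{-j})\le\max_{i\ne j}s_i+\delta/2.$$

The argument of $\varphi$ is therefore positive for at most one $j$. Every other summand vanishes at that input, together with all its derivatives. In particular $\|H\|\le1$. If $\mathrm{Top}=\{j\}$, the $j$th argument is at least $\frac12$, so $H=v_j$.

By (F2) and the chain rule, the $r$th derivative of one coefficient has norm at most

$$C\sum_{b=1}^r\delta^{-b}\beta^{r-b}\le C\beta^{r-1}/\delta,$$

where we used $\beta\ge1/\delta$. The product rule and (F3) finish the proof. ∎

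### Proposition 6: Random clipping

We first show that a multilinear map has a small expectation when one of its arguments is small in mean in each coordinate. The other arguments may depend on that one.

**Lemma.** *Let $Q$ be a $b$-linear map from $(\mathbb R^n,\|\cdot\|_\infty)$ to a finite-dimensional normed space. Let $z,y^1,\dots,y^{b-1}$ be bounded random vectors whose coordinate tuples $(z_i,y_i^1,\dots,y_i^{b-1})$ are independent across $i$. If $\mathbb E|z_i|\le\rho$ and $y_i^j\in[0,5]$ for all $i,j$, then*

$$\|\mathbb EQ[z,y^1,\dots,y^{b-1}]\|\le10^{b-1}\rho\,\|Q\|.$$

*Proof.* Let tildes denote an independent copy of all the vectors. Expand the first argument in the basis $e_i$. In the $i$th term, replace the $i$th tuple by its copy, which preserves the distribution. The expectation becomes

$$\sum_i\mathbb E\;\tilde z_i\,Q\Big[e_i,\ \big(y^j+(\tilde y_i^j-y_i^j)e_i\big)_{j<b}\Big].$$

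Expand multilinearly and average over the copy. For fixed $y^1,\dots,y^{b-1}$, each subset $S\subseteq\{1,\dots,b-1\}$ contributes

$$\sum_iw_i\,Q\big[e_i,(e_i)_{j\in S},(y^j)_{j\notin S}\big],\qquad w_i=\tilde{\mathbb E}\Big[\tilde z_i\prod_{j\in S}(\tilde y_i^j-y_i^j)\Big].$$

Here each argument stays in its original slot, and $|w_i|\le5^{|S|}\rho$.

Let $\zeta^j$, for $j\in S$, be independent uniform sign vectors. With products of vectors taken coordinatewise, the contribution equals

$$\mathbb E_\zeta\,Q\Big[w\prod_{j\in S}\zeta^j,\ (\zeta^j)_{j\in S},\ (y^j)_{j\notin S}\Big].$$

This holds because averaging over $\zeta^j$ forces the index in slot $j$ to agree with the index in the first slot. The last expression has norm at most $5^{b-1}\rho\|Q\|$. Sum over the $2^{b-1}$ subsets and average over the $y^j$. ∎

We now prove the proposition. The case $r=1$ holds because clipping is 1-Lipschitz, so assume $r\ge2$. Fix $x\in[1,5]^n$ and a direction $h$ with $\|h\|_\infty\le1$. For $t\in[0,1]$, define

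$$X(t)=(tx)\wedge\xi,\qquad a_i(t)=\mathbf 1\{\xi_i>tx_i\},\qquad y_i(t)=x_ia_i(t),\qquad z_i=h_ia_i(1).$$

The path $X$ is piecewise linear, starts at 0, and has velocity $y(t)\in[0,5]^n$. Almost surely $\xi_i\ne x_i$ for all $i$. By dominated convergence, the derivative of $\bar f$ at $x$ along $h$ is $\mathbb E\,\nabla f(X(1))[z]$.

Let $\Sigma_b=\{1\ge t_1\ge\dots\ge t_b\ge0\}$, with $\Sigma_0$ a point of mass one. Apply the fundamental theorem of calculus $r-1$ times along $X$, each time moving only the point at which the derivative is evaluated. This gives

$$\begin{aligned}\nabla f(X(1))[z]={}&\sum_{b=1}^{r-1}\int_{\Sigma_{b-1}}\nabla^bf(0)[z,y(t_1),\dots,y(t_{b-1})]\\&+\int_{\Sigma_{r-1}}\nabla^rf(X(t_{r-1}))[z,y(t_1),\dots,y(t_{r-1})].\end{aligned}$$

*The remainder.* Fix the times, write $t=t_{r-1}$, and condition on $X(t)$ and $a(t)$. This fixes the multilinear map $\nabla^rf(X(t))$. The $\xi_i$ remain independent, since we have conditioned on a separate function of each. By memorylessness and $x_i\ge1$, the conditional expectation of $|z_i|$ is at most $e^{-\lambda(1-t)}$.

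For fixed $t$, the other times range over a set of volume $(1-t)^{r-2}/(r-2)!$. The lemma therefore bounds the norm of the expected remainder by

$$10^{r-1}M_r(f)\int_0^1e^{-\lambda(1-t)}\frac{(1-t)^{r-2}}{(r-2)!}\,dt\le\Big(\frac{10}\lambda\Big)^{r-1}M_r(f).$$

*The terms at zero.* Since $\mathbb E|z_i|\le e^{-\lambda}$, the lemma bounds the norm of the expected $b$th term by $10^{b-1}e^{-\lambda}\|\nabla^bf(0)\|$.

For $\|u\|_\infty\le1$, the Taylor polynomial of degree $r-1$ of $t\mapsto f(tu)$ is bounded by $M_0(f)+M_r(f)$ on $[-1,1]$. Interpolation at $r$ fixed points bounds its coefficients. Polarization then gives

$$\|\nabla^bf(0)\|\le C_r\big(M_0(f)+M_r(f)\big)\qquad\text{for }b<r.$$

Finally, $e^{-\lambda}\le C_r\lambda^{1-r}$. Adding the estimates gives the claimed bound on every directional derivative of $\bar f$. Integrating along segments in $[1,5]^n$ gives the Lipschitz bound. ∎

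### Proposition 7: Lower bounds for all architectures

Fix a unit query $q$. For $x\in[-5,5]^\ell$, use the keys $k_j(x)=\delta x_jq$. These have norm at most one, and

$$\mathrm{Top}=\{j:x_j>\max_ix_i-1\}.$$

Put $\lambda=(\log\ell)/20$, so that $\Pr(\xi_j>5)=\ell^{-1/4}$. Each function $f$ below satisfies $M_0(f)\le2$ and $M_r(f)\le\delta^rM_r(F)$, and its derivatives involve only key perturbations. For large $\ell$, Proposition 6 bounds the Lipschitz constant of $\bar f$ by

$$K=C_r\big(\delta^rM_r(F)\lambda^{1-r}+2\ell^{-1/20}\big).$$

It suffices to show $K\ge cA$ in each class. Since $A\ge1$, the second term can then be absorbed for $\ell\ge\ell_0$.

*Case 1: selective modules.* Let $m=\min(d,\lfloor\frac12\log_2\ell\rfloor)$. Give each token a label $\sigma^j\in\{\pm1\}^m$, using every label at least $\lfloor\sqrt\ell\rfloor$ times. Identify $\mathbb R^m$ isometrically with a subspace of $\mathbb R^d$, each with its RMS norm, and let $P$ be the orthogonal projection onto it. Use the labels as values:

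$$f(x)=P\,F\big(q,k(x),(\sigma^j)_j\big).$$

For every $w\in\{\pm1\}^m$, selection gives

$$\langle f(x),w\rangle\ge\min_{j\in\mathrm{Top}}\langle\sigma^j,w\rangle-\tfrac14.\tag{A.1}$$

Define $x^w\in[1,5]^\ell$ by $x^w_j=3+2\langle\sigma^j,w\rangle$. Consider the event that some token with label $w$ has $\xi_j>5$. It fails with probability at most $\exp(-\lfloor\sqrt\ell\rfloor\ell^{-1/4})$, which is at most $\frac1{12}$ for large $\ell$.

On this event, $x^w\wedge\xi$ has maximum 5. Its leading tokens have $x^w_j>4$, and hence $\langle\sigma^j,w\rangle>\frac12$. So the right side of (A.1), evaluated at $x^w\wedge\xi$, is at least $\frac14$. Off the event it is at least $-\frac54$. Consequently

$$\langle\bar f(x^w),w\rangle\ge\tfrac{11}{12}\cdot\tfrac14-\tfrac1{12}\cdot\tfrac54=\tfrac18.$$

Let $w\oplus i$ denote $w$ with its $i$th sign flipped. Averaging over uniform $w$ gives

$$\frac18\le\frac1m\sum_{i=1}^m\mathbb E_w\big[w_i\bar f_i(x^w)\big]=\frac1{2m}\sum_{i=1}^m\mathbb E_w\Big[w_i\big(\bar f_i(x^w)-\bar f_i(x^{w\oplus i})\big)\Big].$$

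Thus some $w$ and $i$ satisfy

$$|\bar f_i(x^w)-\bar f_i(x^{w\oplus i})|\ge\frac14,\qquad\text{while}\qquad\|x^w-x^{w\oplus i}\|_\infty=\frac4m.\tag{A.2}$$

The RMS distance between these two outputs is at least $1/(4\sqrt m)$. Hence $K\ge\sqrt m/16\ge cA$.

*Case 2: selective value-linear modules.* Take $m=\lfloor\frac12\log_2\ell\rfloor$, labels as above, and a unit vector $u\in\mathbb R^d$. Define a map into $\mathbb R^m$ by

$$f_i(x)=\big\langle u,F\big(q,k(x),(\sigma_i^ju)_j\big)\big\rangle.$$

Each coordinate is bounded by $\frac54$ and has $r$th derivative at most $\delta^rM_r(F)$. We may therefore apply Proposition 6 with the *max norm* on the output space.

By linearity in the values,

$$\langle f(x),w\rangle=\big\langle u,F\big(q,k(x),(\langle\sigma^j,w\rangle u)_j\big)\big\rangle.$$

These values have norm at most one, so selection again gives (A.1). The derivation of (A.2) is unchanged. In the max norm it yields $K\ge m/16\ge c\log\ell$.

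*Case 3: retrieving modules.* Fix a unit vector $u$. Give token $\ell$ the value $-u$, and freeze $x_\ell=3$. Give the other $n=\ell-1$ tokens the value $u$. Let $f=\langle u,F\rangle$, viewed as a function of $x\in[-5,5]^n$, and put $Z=f(5\mathbf 1\wedge\xi)$.

If all $n$ coordinates are at most 1, then token $\ell$ is the only leading token, so $f\le-\frac34$. Comparing $\bar f$ at $\mathbf 1$ and $5\mathbf 1$ gives

$$\mathbb EZ\le-\tfrac34+4K.$$

If $x_j=5$ and the other free coordinates are at most 1, then token $j$ is the only leading token, so $f\ge\frac34$. Freeze $x_j=5$ and apply Proposition 6 to the other $n-1$ coordinates. This gives

$$\mathbb E[Z\mid\xi_j>5]\ge\tfrac34-4K.$$

Let $\rho=\ell^{-1/4}$ and $N=\#\{j\le n:\xi_j>5\}$, a binomial variable with mean $n\rho$. The average over $j$ of these conditional expectations is $\mathbb E[ZN]/(n\rho)$. Since $|Z|\le2$,

$$\frac32-8K\le\mathbb E\Big[Z\Big(\frac N{n\rho}-1\Big)\Big]\le\frac{2\sqrt{\operatorname{Var}N}}{n\rho}\le\frac2{\sqrt{n\rho}}\le\frac12$$

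for large $\ell$. Hence $K\ge\frac18$. ∎

### Proposition 2: The embedding step must shrink

Let $M_r^{\mathrm{key}}$ denote $M_r$ with perturbations restricted to the keys. The map $E\mapsto k$ is a linear isometry from the embedding norm to the $\infty\mathrm{RMS}$ norm. So $\kappa$ is admissible exactly when

$$\kappa\ge\max\Big(M_1^{\mathrm{key}},\sqrt{M_2^{\mathrm{key}}}\Big).$$

Proposition 7 with $r=2$ gives the lower bound. For the modules of Propositions 3 and 5, the right side is at most $C\max(A,\sqrt{A\log\ell})/\delta$. Since $A\le\log\ell$, this matches the lower bound. ∎
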